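# Light-Tailed M/G/c Queueing System with Unknown Priority Rule: The Output and the Mean Service Times Determine the Queue Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary ergodic M/G/c queueing system with several classes of customers is studied when its scheduling rule is unknown. The rule must be non-idling and unable to see future arrivals. If the service times have a finite exponential moment, then the law of the class-labelled output, the number of servers and the mean service times determine the joint queue-length distribution. They also determine its conditional version given the past output. For one server and a non-preemptive rule that does not look at service times, explicit formulas are derived for the generating function (under finite means) and the average lengths (under finite second moments). For networks with Poisson input and a light-tailed population, whose classes differ only in non-preemptive priority, the output law by itself determines the differences between mean end-to-end delays.

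## 1. Introduction

Priority is the usual way to serve some customers better than others. A router sorts packets by a mark in the header, and a hospital sorts patients by urgency. The rule actually applied is often unpublished. An observer downstream sees the departure time and class of each customer, but sees neither the arrivals nor the queue. Can this observer learn how long each class is kept waiting?

The rule may be non-preemptive, so that a service once begun is completed, or it may be preemptive. It need not rank the classes in a fixed order: it can react to queue lengths, remaining work, random choices or events long past. It is not clear that the output says much about its effect. By Burke's theorem [1], all stable M/M/1 queues with a given arrival rate have the same output law, however different their delays.

Cobham [2] found mean waits under fixed non-preemptive priorities. Zhao and Hu [3], the starting point of this work, derived a joint generating function for two classes with a common exponential service law. Gail, Hantler and Taylor [4] treated two classes on several servers, and Zuk and Kirszenblat [5] treated any number of classes with a common service rate. Each of these works solves one specified rule. In the inverse direction, Kovalenko [6] recovered the service law of a single-class M/G/1 queue from its output, the exponential case excepted. Larson [7] inferred queue lengths from the starting and finishing times of services, which reveal the busy periods. Mandelbaum and Zeltyn [8] extended that approach to networks, and [9] identifies Jackson networks from end-to-end records. The survey [10] describes further work. We know of no published identification of class queue lengths under an arbitrary unknown rule.

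In [3] the state of the server is added as a supplementary variable. In this article we add the past output instead, and the state equation then contains no term depending on the rule. It is an integrated form of the point-process filter of Brémaud [11] and Walrand [12]. The main step is to show that it has only one light-tailed solution, up to a non-random factor. We fix that factor by a change of measure to light traffic, a device familiar from Reiman and Weiss [13]. This gives Theorem 1, on light-tailed M/G/c systems with known $c$ and known mean service times. Theorems 2 and 3 give the single-server formulas, and Theorem 4 treats networks.

## 2. System description

### 2.1 Model description

There are $K$ classes. For vectors we write $z^n=\prod_i z_i^{n_i}$ and $|n|=\sum_i n_i$. A *system* satisfies the following assumptions.

1. The classes arrive in independent Poisson streams with rates $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$. The vectors $A(s,t]$ and $D(s,t]$ count arrivals and departures by class. The vector $N(t)$ of customers present is finite, and
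$$N(t)+D(s,t]=N(s)+A(s,t]. \tag{1}$$
2. Everything is adapted to a filtration $(\mathcal F_t)$, and the input after time $t$ is independent of $\mathcal F_t$.
3. The system is stationary and ergodic on the whole time axis.

A *station* with $c$ servers is a system that satisfies two more assumptions.

4. As part of the input, each class-$i$ customer brings an independent positive service requirement with law $G_i$ and mean $m_i$. The load $a=\sum_i\lambda_im_i$ is less than $c$.
5. Each customer is served at a rate in $[0,1]$ and leaves when its requirement is met. The rates add up to $\min(|N(t)|,c)$.

The rule that chooses the rates is otherwise arbitrary. We call a system *light-tailed* if
$$E\,r^{|N(0)|}<\infty\quad\text{for some } r>1. \tag{L}$$

The average length of class $i$ is $L_i=EN_i(0)$. By Little's law its mean sojourn time is $T_i=L_i/\lambda_i$.

### 2.2 State-space description

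The *output* is the process of departure epochs labelled by class. Let $\mathcal D_t$ be its history up to time $t$, and put
$$p_t(n)=P(N(t)=n\mid\mathcal D_t),\qquad F_t(z)=\sum_n p_t(n)z^n,\qquad Z(z)=Ez^{N(0)}.$$
By stationarity, $p_t$ is one fixed function of the past output seen from time $t$.

We shall compare two systems with the same output law, marking the second by a tilde. Then $p_t$ and $\tilde p_t$ can be regarded as random variables on a single copy of the output. The two systems have the same arrival rates, since (1) gives $D_i(0,t]/t\to\lambda_i$ in probability.

For a station, $V(t)$ is the unfinished work and $X(s,t]$ is the work arriving in $(s,t]$. If $V(0)\le y$ and nobody arrives in $(0,y]$, then $N(y)=0$. Hence every station has $Z(0)>0$.

We also write
$$\kappa(z)=\sum_i\lambda_i(1-z_i),\qquad a(z)=\sum_i\lambda_im_iz_i,\qquad \langle g(t)\rangle=\lim_{T\to\infty}\frac1T\int_0^Tg(t)\,dt.$$

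## 3. Stationary system description

### 3.1 Stationary state-change equations

Define
$$\Lambda_t(z)=z^{A(0,t]}e^{\kappa(z)t},\qquad W_t(z)=z^{D(0,t]}e^{\kappa(z)t}.$$
For positive $z$, $\Lambda_t$ is a martingale of mean one. It is the likelihood ratio that changes the arrival rates on $(0,t]$ to $\lambda_iz_i$. The weight $W_t$ is a function of the output. By (1),
$$z^{N(0)}\Lambda_t(z)=z^{N(t)}W_t(z). \tag{2}$$

Assume (L) and let $0<z_i\le r$. The variable $\Lambda_t$ is independent of $\mathcal F_0$, and $W_t$ is $\mathcal D_t$-measurable. Conditioning (2) on $\mathcal D_0$ gives the first equation:
$$E\big[F_t(z)W_t(z)\mid\mathcal D_0\big]=F_0(z),\qquad t\ge0. \tag{3}$$

The second equation holds for every station, without (L). Let $z$ be positive with $a(z)<c$, and let $Y\ge0$ be bounded and $\mathcal F_0$-measurable. Then
$$\Big\langle E\big[Y\Lambda_t(z)\,(c-|N(t)|)^+\big]\Big\rangle=(c-a(z))\,EY. \tag{4}$$

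To prove (4), take $EY=1$ and use the probability measure with density $Y\Lambda_T$. Under it, the input on $(0,T]$ has rates $\lambda_iz_i$ and unchanged service laws, and the law of $V(0)$ does not depend on $T$. Conservation of work gives
$$\int_0^T\min(|N(t)|,c)\,dt=V(0)+X(0,T]-V(T).$$

Call the station *full* when $|N|\ge c$, and let $S_T^*$ be the largest requirement arriving in $(0,T]$. When at most $c$ customers are present, the unfinished work is at most $V(0)+cS_T^*$. Looking back to the start of the current full period, or to time $0$, we get
$$V(T)\le V(0)+cS_T^*+\sup_{0\le s\le T}\big(X(s,T]-c(T-s)\big).$$
The means are finite, so $S_T^*/T\to0$ in probability. The supremum is bounded in probability because $a(z)<c$. Thus the time average of $\min(|N|,c)$ tends to $a(z)$ in probability. Being bounded, it also converges in mean. Since $\Lambda$ is a martingale, this is (4).

### 3.2 Tail of the queue length

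Suppose that every $G_i$ has a finite exponential moment, and let $S_i$ have law $G_i$. If $|N|<c$ and $V>y$, some customer with remaining work above $y/c$ is being served at rate one. The work done on such customers in $(0,t]$ is at most $V(0)$ plus the sum of $(S-y/c)^+$ over the arriving requirements $S$. The ergodic theorem gives
$$P\big(|N(0)|<c,\ V(0)>y\big)\le\psi(y):=\sum_i\lambda_iE(S_i-y/c)^+. \tag{5}$$

Let $U$ be the age of the full period in progress at time $0$, with $U=0$ if there is none. Equation (4) at $z=(1,\dots,1)$ shows that $P(|N(0)|<c)>0$. So $U$ is finite by ergodicity.

Put $b=(a+c)/2$ and suppose that $n\le U<n+1$, where $n\ge1$. At least $cn$ units of work are done in $[-U,0]$. Therefore one of the following occurs:

- $X(-n-1,0]\ge bn$;
- an arrival in $(-n-1,-n]$ finds $|N|<c$ and $V>(c-b)n$.

The first event has exponentially small probability by Chernoff's bound. Poisson arrivals see time averages, so by (5) the second has probability at most $\lambda\psi((c-b)n)$, which is also exponentially small. Hence $U$ has an exponential tail. Finally,
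$$P(|N(0)|>c+2\lambda n)\le P(U>n)+P(|A(-n,0]|>2\lambda n),$$
and (L) follows.

Next, suppose that a station satisfies (L), and that a second station has the same $c$, the same $m_i$ and the same output law. Decrease $r>1$ so that $ra<c$, and take $z=(r,\dots,r)$. Equation (2) in the first station gives $EW_t\le Z(z)$. In the second station, with $Y=\min(r^{|\tilde N(0)|},k)$, it gives
$$W_t\ge c^{-1}r^{-c}\,Y\tilde\Lambda_t\,(c-|\tilde N(t)|)^+.$$
By (4), $(c-ra)EY\le c\,r^cZ(z)$. Letting $k\to\infty$ completes the proof of the following lemma.

**Lemma 1:** A station whose service times have a finite exponential moment satisfies (L). If a station satisfies (L), so does every station with the same $c$, the same $m_i$ and the same output law.

### 3.3 Solving the stationary equation

Consider two systems, not necessarily stations, that have the same output law and satisfy (L) with a common $r$. Write $e^s=(e^{s_1},\dots,e^{s_K})$ and expand at $s=0$:
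$$H_t(s):=\frac{F_t(e^s)}{Z(e^s)}=\sum_\beta H_t^\beta s^\beta .$$
Each coefficient $H_t^\beta$ is a finite linear combination of conditional moments of $N(t)$. It is therefore square integrable and stationary in $t$. Also $H_t^0=1$, and $EH_t^\beta=0$ for $\beta\ne0$, because $EH_t(s)=1$.

Put $\Delta_t=H_t-\tilde H_t$. Equation (3) is linear and involves only the law of the output. Hence
$$E\big[\Delta_t(s)\,W_t(e^s)\mid\mathcal D_0\big]=\Delta_0(s).$$
Taylor coefficients may be compared under this expectation. Indeed, by (1), each derivative of $e^{s\cdot(N(t)+D(0,t])}$ is bounded near $s=0$ by a constant times the integrable variable $r^{|N(0)|+|A(0,t]|}$. The same holds in the second system.

We show by induction on the degree that all coefficients of $\Delta_t$ vanish. This is true in degree $0$. Suppose it is true in all degrees below $|\beta|$. The series $W_t(e^s)$ has constant term $1$, so the coefficient of $s^\beta$ gives
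$$E\big[\Delta_t^\beta\mid\mathcal D_0\big]=\Delta_0^\beta .$$
Together with stationarity, this implies
$$E\big(\Delta_t^\beta-\Delta_0^\beta\big)^2=E\big(\Delta_t^\beta\big)^2-E\big(\Delta_0^\beta\big)^2=0 .$$
Thus $\Delta_0^\beta$ is a shift-invariant function of the output. By ergodicity it equals its mean, which is zero. The induction is complete.

It follows that, almost surely, $\tilde ZF_t$ and $Z\tilde F_t$ have the same Taylor series at $(1,\dots,1)$. By (L), both are almost surely holomorphic on the polydisc $|z_i|<r$. They therefore agree on all of it.

**Lemma 2:** If two systems satisfy (L) and have the same output law, then for each $t$, almost surely,
$$\tilde Z(z)\,F_t(z)=Z(z)\,\tilde F_t(z)\qquad\text{whenever all }|z_i|<r. \tag{6}$$

## 4. Performance evaluation

### 4.1 State probabilities of a station

Take two stations with the same $c$, the same $m_i$ and the same output law, one of which satisfies (L). By Lemma 1 both do. Since $\tilde Z(0)>0$, the ratio $C=Z/\tilde Z$ has an expansion $C(z)=\sum_k\gamma_kz^k$ near the origin. By (6),
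$$p_t(n)=\sum_{k\le n}\gamma_k\,\tilde p_t(n-k).$$
We must show that $C=1$.

Fix $z\in(0,1]^K$. For $0\le j<c$ put
$$I_j(t)=\frac{E\big[z^{N(0)}\Lambda_t\,(c-j-|N(t)|)^+\big]}{Z(z)}=\frac1{Z(z)}\sum_n(c-j-|n|)^+z^n\,E[p_t(n)W_t],$$
where the second equality follows from (2). Define $\tilde I_j(t)$ in the same way. The sums are finite, and substituting the expression for $p_t(n)$ gives
$$C(z)\,I_0(t)=\sum_{|k|<c}\gamma_kz^k\,\tilde I_{|k|}(t). \tag{7}$$

By (4), $\langle I_0\rangle=\langle\tilde I_0\rangle=c-a(z)$. The weight $z^{\tilde N(0)}\tilde\Lambda_t/\tilde Z(z)$ has mean one, and $\min(x,c-j)\le\min(x,c)$. Consequently
$$0\le c-j-\tilde I_j(t)\le c-\tilde I_0(t).$$
Averaging (7) over $t$ now yields
$$\Big|(c-a(z))\big(C(z)-\gamma_0\big)-\sum_{0<|k|<c}(c-|k|)\gamma_kz^k\Big|\le a(z)\sum_{0<|k|<c}|\gamma_k|z^k. \tag{8}$$

Suppose $C$ is not constant. Let $j\ge1$ be the least positive degree in which it has a nonzero coefficient. In (8) put $z=\varepsilon w$, divide by $\varepsilon^j$, and let $\varepsilon\downarrow0$. Since $a(\varepsilon w)\to0$, we obtain
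$$\min(j,c)\sum_{|k|=j}\gamma_kw^k=0\qquad\text{for all }w\in(0,1]^K.$$
This contradicts the choice of $j$. Hence $Z=\gamma_0\tilde Z$, and $z=(1,\dots,1)$ gives $\gamma_0=1$. Then (6) gives $p_t=\tilde p_t$.

For many rules, coarser observations suffice. Say that a rule *restarts* if its decisions are one fixed function of fresh randomness and of the input since the station last ceased to be empty. Suppose both stations satisfy (L) and have restarting rules. Fix $\delta>0$, and assume only that their sequences of counts $\big(D(l\delta,(l+1)\delta]\big)_{l\in\mathbb Z}$ have the same law.

Each station is now regenerative. Its cycles have finite mean, because $Z(0)>0$. They have a density, because each contains an independent exponential idle period. Such a process converges in total variation and is mixing [14, Ch. VI], so the sequence of counts is ergodic. Let $\mathcal D_t$ be the history of these counts. The proofs of (3), (6) and (7) then apply unchanged for $t\in\delta\mathbb N$.

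When $a(z)<1$, busy periods under the rates $\lambda_iz_i$ are no longer than those of a stable single-server queue with the same input. The same regenerative theorem shows that $I_0(t)$ and $\tilde I_0(t)$ converge, and by (4) their limit is $c-a(z)$. So (8) holds for small $z$, which is all that was used.

**Theorem 1:** Let two stations have the same number of servers and the same mean service time for each class. Their service laws and scheduling rules may differ.

(a) Suppose their output laws agree and one station satisfies (L), as it does if its service times have a finite exponential moment. Then they have the same joint queue-length distribution, and hence the same $L_i$ and $T_i$ for every class. Moreover, the conditional distribution of $N(t)$ given the past output is the same function of that output in both stations.

(b) Suppose both stations satisfy (L) and have restarting rules. If the sequences of class departure counts in slots of one fixed length have the same law, then the joint queue-length distributions agree. The slot length is arbitrary.

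Burke's theorem shows that the mean service times must be given. It also shows that non-idling is needed: slowing an M/M/1 server, while keeping it stable, changes the queue but not the output law. The theorem cannot be extended to sojourn-time distributions, since first-come and last-come service in M/M/1 have the same output law.

### 4.2 Generating function under a non-preemptive rule

Now let $c=1$, $\rho_i=\lambda_im_i$ and $\rho=\sum_i\rho_i$. Condition (L) is dropped. We assume that the rule is non-preemptive and *size-blind*. The latter means that when a service begins, its length has law $G_i$ given the class $i$ of the chosen customer and the history of $(A,D,N)$ so far.

Let $d_1<d_2<\cdots$ be the departure epochs after time $0$, with classes $J_1,J_2,\dots$. Put
$$\xi_n=d_{n+1}-d_n-m_{J_{n+1}}.$$
The interval $d_{n+1}-d_n$ consists of one service, preceded by an idle period of mean $1/\lambda$ exactly when $N(d_n)=0$. Therefore
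$$\alpha_n:=\lambda\,E[\xi_n\mid\mathcal D_{d_n}]=P\big(N(d_n)=0\mid\mathcal D_{d_n}\big). \tag{9}$$
The quantity $\alpha_n$ is determined by the output law and the $m_i$.

Let $\tau_0$ be the first end of a busy period after time $0$, and let $B_0$ count the departures in $(0,\tau_0]$. Let $B_1,B_2,\dots$ be the numbers served in the later busy periods. These are independent, identically distributed and aperiodic, with mean $1/(1-\rho)$. We have $N(d_n)=0$ exactly when $n=B_0+\dots+B_\nu$ for some $\nu\ge0$.

Whatever the rule, this event and the value of $d_n$ on it depend only on $|N(0)|$, $V(0)$ and the later input. The time equal to $d_n$ on the event, and infinite otherwise, is a stopping time. By the likelihood-ratio identity,
$$E\big[\Lambda_{d_n}(z);\,N(d_n)=0\mid\mathcal F_0\big]$$
is the conditional probability of the same event under the rates $\lambda_iz_i$. For $z\in(0,1]^K$ the renewal theorem shows that it tends to $1-a(z)$.

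Multiply by $z^{N(0)}$ and condition on $\mathcal D_0$. By (2), $z^{N(0)}\Lambda_{d_n}=W_{d_n}$ on the event $N(d_n)=0$. Bounded convergence and (9) give the following formula.

**Theorem 2:** Consider a single-server station with a non-preemptive size-blind rule and arbitrary service laws of finite mean. For $z\in(0,1]^K$, almost surely,
$$F_0(z)=\frac{1}{1-\sum_i\rho_iz_i}\ \lim_{n\to\infty}E\Big[\alpha_n\,z_{J_1}\cdots z_{J_n}\,e^{\kappa(z)d_n}\ \Big|\ \mathcal D_0\Big]. \tag{10}$$
The same formula without the conditioning on $\mathcal D_0$ gives $Z(z)$.

As a check, take first-come service with a common exponential law. Then $\alpha_n=1-\rho$, and (10) reduces to the familiar $(1-\rho)/(1-\sum_i\rho_iz_i)$.

### 4.3 Average length of each class

Keep the assumptions of Section 4.2, and let the service times have finite second moments. Fix a class $i$. Let $M_0$ be the increment of $A_i(0,t]-\lambda_it$ over $(0,\tau_0]$. Let $M_1,M_2,\dots$ be its increments over the later cycles, each consisting of an idle period and the following busy period.

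Let cycle 1 have length $\tau$ and idle period $\eta$, so that $E\tau=1/(\lambda(1-\rho))$. Over this cycle, the centred number of arrivals and the centred arriving work are
$$M'=B_1-\lambda\tau,\qquad M''=(1-\rho)\tau-\eta .$$
By Wald's identities, $M_1$, $M'$ and $M''$ are centred and square integrable, with
$$E[M_1M']=\lambda_iE\tau,\qquad E[M_1M'']=\rho_iE\tau .$$
In particular $\tau$ and $B_1$ are square integrable. Optional stopping at the first arrival of the cycle gives
$$E[M_1\eta]=E[\eta(\lambda_i/\lambda-\lambda_i\eta)]=-\lambda_i/\lambda^2.$$
Since $B_1=M'+\lambda(M''+\eta)/(1-\rho)$, it follows that
$$E[M_1B_1]=\frac{\rho_i}{(1-\rho)^2}.$$

Let $R_k$ be the event that $B_1+\dots+B_\nu=k$ for some $\nu\ge0$. Using that $\nu$, put
$$u_k=P(R_k),\qquad v_k=E[M_1+\dots+M_\nu;\,R_k],$$
both being zero for $k<0$. Splitting the sum according to the contributing cycle gives the convolution $v=u*g*u$, where $g_k=E[M_1;B_1=k]$.

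We use the theorem of Erdős, Feller and Pollard [15]: for an aperiodic law with finite mean, $u_k\to1/EB_1$ and the differences $u'_k=u_k-u_{k-1}$ are absolutely summable. The partial sums
$$h_k=\sum_{l\le k}g_l=-E[M_1;B_1>k],\qquad k\ge0,$$
are also absolutely summable, with total $-E[M_1B_1]$. Since $v=u*u'*h$,
$$u_k\to1-\rho,\qquad v_k\to-(1-\rho)^2E[M_1B_1]=-\rho_i .$$

On the event $N(d_n)=0$ we have $D_i(0,d_n]=N_i(0)+A_i(0,d_n]$. Also $Ed_n<\infty$, and $E[|\xi_n|\mid\mathcal D_{d_n}]$ is bounded. By (9) and the independence of the later cycles from $\mathcal F_{\tau_0}$,
$$\lambda E\big[(D_i(0,d_n]-\lambda_id_n)\,\xi_n\big]=E\big[(N_i(0)+M_0)\,u_{n-B_0}+v_{n-B_0}\big]. \tag{11}$$

Let $B^*$ be the total number of customers in the busy period ending at $\tau_0$. Then $N_i(0)\le B_0\le B^*$, and $EB^*=E[B_1\tau]/E\tau<\infty$. Since $E\tau^2<\infty$, we have $E\tau_0<\infty$, so $M_0$ is integrable with mean zero. Put
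$$\omega(k)=\sup_{l\ge k}\big(|u_l-(1-\rho)|+|v_l+\rho_i|\big).$$
This function is bounded and tends to zero. The right side of (11) differs from $(1-\rho)L_i-\rho_i$ by at most
$$E\big[(B^*+|M_0|+1)\,\omega(n-B^*)\big].$$
This bound tends to zero by dominated convergence. It does not depend on the rule, because the busy periods are determined by the input.

**Theorem 3:** Consider a single-server station with a non-preemptive size-blind rule and service times with finite second moments. The average length of class $i$ is
$$L_i=\frac{\rho_i}{1-\rho}+\frac{\lambda}{1-\rho}\lim_{n\to\infty}E\Big[\big(D_i(0,d_n]-\lambda_id_n\big)\big(d_{n+1}-d_n-m_{J_{n+1}}\big)\Big]. \tag{12}$$
For fixed arrival rates and service laws, the convergence is uniform over all such rules.

For fixed $n$, the expectation in (12) is the long-run time average of a function of $n+1$ successive departures. It can therefore be measured from a single output record.

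In the two-class model of [3], the high class has $L_1=\rho_1(1+\rho_2)/(1-\rho_1)$. The limit in (12) then equals $-\rho\rho_1\rho_2/(\lambda(1-\rho_1))$, whereas it is zero under first-come service. Priority shows in the output as a shortage of high-class departures before long gaps.

### 4.4 Average delays in a network

In [3] the classes share one service law and differ only in priority. We now keep that feature and allow an unknown network. Call a system *class-neutral* if it has the following two properties.

- $Z(0)>0$.
- For every $t>0$, given $N(0)$, $|N(t)|$ and the arrival epochs in $(0,t]$, the classes of those arrivals are independent with probabilities $\lambda_i/\lambda$.

For example, take an open network of non-idling, non-preemptive nodes, with feedback allowed. Entry nodes are chosen independently of class. When a service starts, the node draws its length and the next destination from its own independent, identically distributed sequence. Each node may choose among its waiting customers by any rule that does not see future draws or arrivals. Let $N$ count the customers in the whole network and $D$ those leaving it.

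The unlabelled network evolves without regard to the labels, and it empties if arrivals stop. So a stationary ergodic network of this kind is class-neutral. With exponential services the unlabelled network is a Jackson network, and its product form gives (L).

Consider a class-neutral system satisfying (L). Choose $z$ with $0<z_i<r$ and $\kappa(z)=0$. Then $\sum_i(\lambda_i/\lambda)z_i=1$, so averaging over the labels and using (2) gives
$$E\big[z^{N(0)};N(t)=0\big]=E\big[z^{N(0)}\Lambda_t(z);N(t)=0\big]=E\big[z^{D(0,t]}F_t(0)\big].$$
By ergodicity, the time average of the left side is $Z(z)Z(0)$. Hence
$$Z(z)=\Big\langle E\Big[z^{D(0,t]}\,\frac{F_t(0)}{Z(0)}\Big]\Big\rangle\qquad\text{when }\kappa(z)=0. \tag{13}$$

By Lemma 2, the ratio $F_t(0)/Z(0)$ is the same in any two such systems with the same output law. Their generating functions therefore agree on the hyperplane $\kappa(z)=0$ near $(1,\dots,1)$. Take $z_i=1+s/\lambda_i$ and $z_j=1-s/\lambda_j$, with the other coordinates equal to $1$. The derivative of $Z$ at $s=0$ is $L_i/\lambda_i-L_j/\lambda_j=T_i-T_j$.

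**Theorem 4:** Two class-neutral systems that satisfy (L) and have the same output law have the same difference $T_i-T_j$ of mean end-to-end delays, for every pair of classes. They need not have the same topology, numbers of servers, service laws or scheduling rules.

## 5. Conclusion

With Poisson input, light tails and known service capacity, a non-idling station cannot change the mean delay of any class without changing the law of its output. Under a non-preemptive size-blind rule on one server, formulas (10) and (12) recover the queue lengths explicitly, assuming only first and second moments respectively. In a light-tailed class-neutral network, the advantage of one class over another is determined by the exit stream alone. These results give a basis for checking differentiated service from outside the system.

Theorems 1 and 4 are uniqueness statements and give no rate of estimation from a finite record. We do not know whether condition (L) can be removed from them.
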